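\documentclass[aps,prl,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Sharp error bounds for Gaussian approximations of Scrooge moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-th moment of the Scrooge ensemble of a finite-dimensional state $\rho$ is commonly replaced by the Gaussian moment $\rho^{\otimes k}\sum_{\pi\in S_k}\pi$. McGinley and Schuster bounded the relative error of this replacement by $\mathcal O(k^2 2^{-S_\infty/2})$ for $k\le 2^{S_\infty/3-1}$, where $S_\infty$ is the min-entropy of $\rho$. We show that the error is $\Theta(k^2 2^{-S_\infty})$ for every $\rho$ and all $2\le k\le 2^{S_\infty/2}$. We then give a corrected closed formula of the same shape, whose relative error is $\mathcal O(k^3 2^{-2S_\infty})$ for $k\le 2^{2S_\infty/3-1}$. Finally, for every $\rho$, all $k$ up to a small constant times $2^{S_\infty}$, and all $N\le k/2$, we determine the least relative error of a linear combination of $N$ Gaussian moments, up to universal constants in the prefactor and the exponent. Where the last two results both apply, the corrected formula is optimal among single-term formulas up to a constant factor, provided that the nonzero eigenvalues of $\rho$ vary by at least a factor of two.
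\end{abstract}

\maketitle

Random pure states are a standard model for a many-body system that has forgotten everything except its conserved quantities. When these quantities fix the average state to be $\rho$, the natural model is the Scrooge ensemble~\cite{jozsa,goldstein}. It is expected to describe both the late-time states and the post-measurement states of chaotic systems~\cite{mark}. Most of its predictions are extracted from its $k$-th moments. Exact expressions for their matrix elements are available~\cite{mark,manna}, but these involve the whole spectrum of $\rho$ in a complicated way, so many-body calculations rely on approximations.

The basic approximation, proposed in Ref.~\cite{mark}, is $\rho^{\otimes k}\sum_\pi\pi$. McGinley and Schuster proved that its relative error is $\mathcal O(k^2 2^{-S_\infty/2})$ for $k\le 2^{S_\infty/3-1}$, where $S_\infty=-\log_2\|\rho\|_\infty$, and used this to derive many properties of Scrooge-random states~\cite[Theorem~1]{mcginley}. For $k^2\|\rho\|_2\ll1$, Mok \emph{et al.} obtained a relative error $\mathcal O(4^kk\|\rho\|_2)$ and an additive error $\mathcal O(k\|\rho\|_2)$~\cite[Lemma~1]{mok}. More recently, Wu \emph{et al.} added a series of corrections. When $12k(k-1)^2\le 2^{S_\infty}$, their series reaches any relative error above a floor $\exp[-\Theta(2^{S_\infty}/k^3)]$, up to a constant factor~\cite[Theorem~1]{wu}. None of these relative-error guarantees is informative beyond $k\sim 2^{S_\infty/3}$. This leaves open how accurate the basic formula really is, and whether any equally simple formula does better.

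Here we answer both questions. There are three main results.

First, we find the relative error of the basic formula, with upper and lower bounds that match for every $\rho$ when $k\le 2^{S_\infty/2}$ (Theorem~\ref{thm:sharp}). The entropy exponent is twice that of Ref.~\cite{mcginley}, and the formula breaks down at $k\sim 2^{S_\infty/2}$.

Second, we show that replacing $\rho$ by $\rho e^{-(k-1)\rho}$, and including a scalar prefactor, doubles the entropy exponent again. The resulting formula is accurate for $k\ll 2^{2S_\infty/3}$ (Theorem~\ref{thm:corrected}).

Finally, we consider sums of $N$ terms of the same shape. For $k$ up to a small constant times $2^{S_\infty}$ and $N\le k/2$, we determine the optimal rate at which their error falls with $N$, for every $\rho$ (Theorem~\ref{thm:optimal}). We also give an explicit sum, not claimed to be optimal, that reaches any accuracy with no condition on $k$ or on the entropy (Theorem~\ref{thm:all}).

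\emph{Background.}---Let $\rho$ be a density matrix on a $D$-dimensional space. A sample from the Scrooge ensemble $\mathcal S_\rho$ is the normalization of $\sqrt\rho\ket\phi$, where $\phi$ has density $D\braket{\phi|\rho|\phi}$ with respect to the Haar measure~\cite{jozsa}. We fix an integer $k\ge2$ throughout and write
\begin{align}
\chi\coloneqq\E_{\psi\sim\mathcal S_\rho}(\ket\psi\!\bra\psi)^{\otimes k},
\qquad
\W(\sigma)\coloneqq\sigma^{\otimes k}\sum_{\pi\in S_k}\pi ,
\end{align}
where $\pi$ permutes the $k$ copies. For $\sigma\succeq0$, Wick's theorem identifies $\W(\sigma)$ as the $k$-th moment of a complex Gaussian vector with covariance $\sigma$. We call $\W(\sigma)$ a \emph{Gaussian moment} for any Hermitian $\sigma$.

The nonzero eigenvalues of $\rho$ are $\lambda_1\ge\dots\ge\lambda_d>0$. We abbreviate
\begin{align}
\lambda\coloneqq\lambda_1=2^{-S_\infty},\qquad P\coloneqq\tr\rho^2\le\lambda,\qquad \Delta\coloneqq\lambda_1-\lambda_d\le\lambda .
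\end{align}

\begin{definition}
The relative error $\err(X)$ of a Hermitian operator $X$ is the least $\delta\ge0$ such that $(1-\delta)\chi\preceq X\preceq(1+\delta)\chi$, and is infinite if there is no such $\delta$. The additive error of $X$ is $\|X-\chi\|_1$.
\end{definition}
\noindent For $\delta\le1/2$, exchanging the roles of $X$ and $\chi$ changes the relative error by at most a factor of two.

\emph{Moments of Scrooge ensembles.}---We start with the formula of Ref.~\cite{mcginley}.

\begin{theorem}\label{thm:sharp}
For every $\rho$ and every $k\ge2$,
\begin{align}\label{eq:sharp}
\binom k2\,2^{-S_\infty}\le\err\big(\W(\rho)\big)\le\exp\big[k(k-1)2^{-S_\infty}\big]-1 .
\end{align}
In particular, the relative error is $\Theta(k^22^{-S_\infty})$ for $k\le2^{S_\infty/2}$. If $k^2P\le1/4$, the additive error satisfies $\binom k2P\le\|\W(\rho)-\chi\|_1\le3k^2P$.
\end{theorem}
\noindent The additive bound is of the order of the square of that in Ref.~\cite{mok}. The lower bound in Eq.~\eqref{eq:sharp} shows that any further gain in relative error requires a different formula. A small change is enough.

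\begin{theorem}\label{thm:corrected}
For every $\rho$ and $2\le k\le2^{S_\infty-1}$, the operator
\begin{align}\label{eq:corrected}
\chi_{\rm corr}\coloneqq e^{\binom k2\tr\rho^2}\,\big(\rho\,e^{-(k-1)\rho}\big)^{\otimes k}\sum_{\pi\in S_k}\pi
\end{align}
satisfies $e^{-\delta}\chi\preceq\chi_{\rm corr}\preceq e^{\delta}\chi$ with $\delta=\frac32k^32^{-2S_\infty}$. In particular, its relative error is $\mathcal O(k^32^{-2S_\infty})$ for $k\le2^{2S_\infty/3-1}$.
\end{theorem}
\noindent Equation~\eqref{eq:corrected} is still a tensor power times a sum over permutations, so it can be contracted with observables in the same way as the basic formula.

\emph{Optimal sums of Gaussian moments.}---To see how far formulas of this kind can go, define
\begin{align}
\delta_N\coloneqq\inf\ \err\Big(\sum_{j=1}^N\alpha_j\W(\sigma_j)\Big).
\end{align}
The infimum runs over all real $\alpha_j$ and all Hermitian $\sigma_j$, which need not be positive or commute with $\rho$. Our main theorem shows that $\delta_N$ is governed by the single parameter
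\begin{align}
L\coloneqq k^{3/2}\Delta\le k^{3/2}\,2^{-S_\infty}.
\end{align}

\begin{theorem}\label{thm:optimal}
There are universal constants $c_0,c,C>0$ such that, for every $\rho$, every $2\le k\le c_02^{S_\infty}$ and every $1\le N\le k/2$,
\begin{align}
\Big(\frac{cL^2}{N}\Big)^{N}\le\delta_N&\le\Big(\frac{CL^2}{N}\Big)^{N}&&\text{if }N\ge L^2,\label{eq:many}\\
c\,e^{-CN^2/L^2}\le\delta_N&\le C\,e^{-cN^2/L^2}&&\text{if }N\le L^2.\label{eq:few}
\end{align}
The upper bounds are attained with $\alpha_j\ge0$ and $\sigma_j=\rho(1+t_j\rho)^{-1}$ for suitable $t_j>0$.
\end{theorem}
\noindent For $N=1$ this gives $\delta_1=\Theta(\min\{1,k^3\Delta^2\})$. If $\lambda_d\le\lambda_1/2$, then within the range of the theorem neither the error nor the threshold $k\sim2^{2S_\infty/3}$ of Theorem~\ref{thm:corrected} can be improved beyond constants by a single term. For large $L$, a small fixed accuracy takes $\Theta(L)$ terms. For $L\ll1$ and fixed $N\le k/2$, the best error is $\Theta(L^{2N})$. The lower bounds concern sums of Gaussian moments only. They do not apply to the series of Ref.~\cite{wu}, whose terms are partial traces of higher moments.

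At the price of more terms, all conditions on $k$ and $\rho$ can be dropped.

\begin{theorem}\label{thm:all}
Let $\rho$ and $k\ge2$ be arbitrary, let $0<\varepsilon<1$, and put $\ell=\ln(3/\varepsilon)$. There is an explicit positive combination of at most
\begin{align}
3+\max\{\ell,\sqrt{k\ell}\}\,\big[3\ell+\ln(6k/\lambda_d)\big]
\end{align}
Gaussian moments $\W(\rho(1+t_j\rho)^{-1})$ with relative error at most $\varepsilon$.
\end{theorem}

The proofs, given in the Supplementary Material, write $\chi$ as a one-dimensional integral over Gaussian moments. For $k=2$ this integral is due to Reimann, whose estimates already imply a relative error $\mathcal O(2^{-S_\infty})$ and a first-order correction in that case~\cite[Eqs.~(44)--(51) and (73)]{reimann}. Theorems~\ref{thm:sharp} and~\ref{thm:corrected} extend his approach uniformly in $k$. The upper bounds for sums come from Gauss quadrature and from the trapezoidal rule in a logarithmic variable, a standard way to approximate inverse powers by exponentials~\cite{beylkin,mclean}. The lower bounds rest on the classical fact that a sum of $N$ exponentials has Hankel rank at most $N$. Ma, Wu and Yang likewise pair moment matching with a low-rank obstruction in their study of finite Gaussian location mixtures~\cite{ma}. The additional work here is to reduce noncommuting $\sigma_j$ to a scalar problem, and to control the resulting Hankel matrix in relative error for an arbitrary spectrum.

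\emph{Output distributions and the size of designs.}---Two applications in Ref.~\cite{mcginley} improve immediately. For a unit vector $\ket x$, Theorem~\ref{thm:sharp} gives the Porter--Thomas moments $\E|\braket{x|\psi}|^{2k}\approx k!\braket{x|\rho|x}^k$ whenever $k\ll2^{S_\infty/2}$. For $k\le2^{S_\infty-1}$, Theorem~\ref{thm:corrected} refines this to
\begin{align}
\E|\braket{x|\psi}|^{2k}=k!\,e^{\binom k2P}\braket{x|\rho\,e^{-(k-1)\rho}|x}^k\,e^{\gamma},\qquad|\gamma|\le\tfrac32k^32^{-2S_\infty}.
\end{align}

Next, suppose that the $k$-th moment of an ensemble of $M$ pure states has additive error $\varepsilon$. The projector $\Pi$ onto its support has rank at most $M$, so $1-\varepsilon/2\le\tr(\Pi\chi)\le M\|\chi\|_\infty$. This is the counting argument of Ref.~\cite{mcginley}. Combined with Eq.~\eqref{eq:norm} below, it gives
\begin{align}
M\ge\Big(1-\frac\varepsilon2\Big)\frac1{k!}\prod_{j=0}^{k-1}\big(2^{S_\infty}+j\big)
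\end{align}
for every $\rho$ and $k$, with no approximation error left in the bound.

\emph{Outlook.}---For $k\gg2^{S_\infty}$ we have only the upper bound of Theorem~\ref{thm:all}, and the optimal number of terms there remains open. So does the counterpart of Theorem~\ref{thm:optimal} for additive error. It would also be useful to know whether the positive weights in our sums can reduce the cost of the estimation algorithm of Ref.~\cite{wu}, which is built on an alternating sum.

\newpage
\begin{center}
\large\bfseries Supplementary Material: Sharp error bounds for Gaussian approximations of Scrooge moments
\end{center}

\section{Single-term formulas for the moments of the Scrooge ensemble}

This section reduces the comparison of $\chi$ and $\W(\rho)$ to a family of scalar integrals, and then proves Theorems~\ref{thm:sharp} and~\ref{thm:corrected}.

\subsection{Integral representation of the moments}

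Let $\ket1,\dots,\ket d$ be orthonormal eigenvectors of $\rho$ for $\lambda_1,\dots,\lambda_d$. For occupation numbers $\bn=(n_1,\dots,n_d)$ with sum $k$, let $\ket\bn$ be the normalized symmetrization of $\bigotimes_i\ket i^{\otimes n_i}$. For any numbers $\mu_i$, the operator $\W(\sum_i\mu_i\ket i\!\bra i)$ has eigenvalue $k!\prod_i\mu_i^{n_i}$ on $\ket\bn$, and it vanishes on the orthogonal complement of these vectors. We write $\bn_1=(k,0,\dots,0)$ and $\rho_t=\rho(1+t\rho)^{-1}$.

\begin{lemma}\label{lem:integral}
For every $\rho$ and $k\ge2$,
\begin{align}\label{eq:integral}
\chi=\frac1{(k-2)!}\int_0^\infty\dif t\,\frac{t^{k-2}}{\det(1+t\rho)}\,\W(\rho_t).
\end{align}
Consequently $\chi\ket\bn=R_\bn\W(\rho)\ket\bn$, where
\begin{align}\label{eq:R}
R_\bn=\frac1{(k-2)!}\int_0^\infty\dif t\,t^{k-2}e^{-g_\bn(t)},\qquad g_\bn(t)=\sum_i(n_i+1)\ln(1+t\lambda_i).
\end{align}
\end{lemma}

\begin{proof}
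A standard complex Gaussian vector is a Haar-random unit vector times an independent length of mean square $D$. Applying $\sqrt\rho$ to it gives a Gaussian vector $\zeta$ of covariance $\rho$. The operator $\|\zeta\|^{2-2k}(\ket\zeta\!\bra\zeta)^{\otimes k}$ is homogeneous of degree two in $\zeta$, so its mean is $\chi$. Now insert
\[
\|\zeta\|^{2-2k}=\frac1{(k-2)!}\int_0^\infty\dif t\,t^{k-2}e^{-t\|\zeta\|^2}.
\]
The law of $\zeta$, weighted by $e^{-t\|\zeta\|^2}$, is $\det(1+t\rho)^{-1}$ times the Gaussian law of covariance $\rho_t$. The integrand is positive semidefinite, so the integrals can be exchanged, and Wick's theorem gives Eq.~\eqref{eq:integral}. Acting on $\ket\bn$ gives Eq.~\eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:R}
Define $R_\bn$ by Eq.~\eqref{eq:R} for any nonnegative integers $n_i$, whatever their sum. Let $a=\sum_i(n_i+1)\lambda_i$ and $b=a^{-1}\sum_i(n_i+1)\lambda_i^2\le\lambda$. Then $R_\bn\ge a^{1-k}$. If $a>(k-1)b$, then also
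\begin{align}\label{eq:Rupper}
R_\bn\le\prod_{j=1}^{k-1}(a-jb)^{-1}.
\end{align}
\end{lemma}

\begin{proof}
The ratio $g_\bn'(t)/a$ is the average of $(1+t\lambda_i)^{-1}$ with weights $(n_i+1)\lambda_i/a$. By Jensen's inequality it lies between $(1+tb)^{-1}$ and $1$. Hence $e^{-at}\le e^{-g_\bn(t)}\le(1+tb)^{-a/b}$. The two claims are the resulting gamma and beta integrals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}: Error of the basic formula}

By Lemma~\ref{lem:integral}, $\err(\W(\rho))=\max_\bn|R_\bn^{-1}-1|$. We claim that
\begin{align}\label{eq:two}
1-\binom k2P\le R_\bn^{-1}\le(1+k\lambda)^{k-1}.
\end{align}
The right inequality follows from Lemma~\ref{lem:R}, since $a\le1+k\lambda$. The left one is trivial unless $\binom k2P<1$. In that case we use $R_\bn\le R_{\mathbf 0}$ and apply Eq.~\eqref{eq:Rupper} with $a=1$ and $b=P$, which gives $R_\bn^{-1}\ge\prod_{j=1}^{k-1}(1-jP)\ge1-\binom k2P$. As $P\le\lambda$, Eq.~\eqref{eq:two} implies the upper bound in Eq.~\eqref{eq:sharp}.

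For $\bn=\bn_1$ we have $a=1+k\lambda$ and $b\le\lambda$. Equation~\eqref{eq:Rupper} then gives $R_{\bn_1}^{-1}\ge\prod_{j=1}^{k-1}(1+j\lambda)\ge1+\binom k2\lambda$, which is the lower bound. Since $\ket{\bn_1}$ is a top eigenvector of every $\W(\rho_t)$, we also obtain
\begin{align}\label{eq:norm}
\|\chi\|_\infty=k!\,\lambda^kR_{\bn_1}\le k!\prod_{j=0}^{k-1}(\lambda^{-1}+j)^{-1}.
\end{align}

For the additive error, write $\tr\W(\rho)=\sum_\pi\prod_{\kappa}\tr\rho^{|\kappa|}$, where $\kappa$ runs over the nontrivial cycles of $\pi$. Keeping only the identity and the transpositions gives $\|\W(\rho)-\chi\|_1\ge\tr\W(\rho)-1\ge\binom k2P$. Conversely, a permutation is determined by its set of nontrivial cycles. There are at most $k^m/m$ cycles of length $m$, and $\tr\rho^m\le P^{m/2}$ for $m\ge2$. So for $k^2P\le1/4$,
\[
\tr\W(\rho)\le\exp\sum_{m\ge2}\frac{(k\sqrt P)^m}{m}\le e^{k^2P}\le1+2k^2P .
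\]
By Eq.~\eqref{eq:two}, the positive part of $\chi-\W(\rho)$ has trace at most $\binom k2P$. Therefore
\[
\|\W(\rho)-\chi\|_1=\tr\W(\rho)-1+2\tr[\chi-\W(\rho)]_+\le3k^2P .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:corrected}: Error of the corrected formula}

Let $m=\sum_in_i\lambda_i$, so that $a=1+m$ and $0\le m\le k\lambda\le1/2$. Comparing eigenvalues on $\ket\bn$, we must show that
\begin{align}\label{eq:goal}
\Big|\ln R_\bn+(k-1)m-\binom k2P\Big|\le\frac32k^3\lambda^2 .
\end{align}
From $P\le ab\le P+k\lambda^2$ we get $b\le P+k\lambda^2$ and $b/a\ge P(1-2m)\ge P-2k\lambda^2$.

For the upper bound, note that $|m-jb|\le k\lambda$ for $1\le j<k$, and that $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Equation~\eqref{eq:Rupper} yields
\[
\ln R_\bn\le-(k-1)m+\binom k2b+k^3\lambda^2\le-(k-1)m+\binom k2P+\frac32k^3\lambda^2 .
\]

For the lower bound, the inequality $\ln(1+x)\le x-x^2/2+x^3/3$ gives $g_\bn(t)\le at-abt^2/2+a\lambda^2t^3/3$. Let $t$ have the gamma distribution with shape $k-1$ and rate $a$, so that $\E t^2=k(k-1)/a^2$ and $\E t^3\le k^3/a^3$. Then $R_\bn\ge a^{1-k}\,\E\exp(abt^2/2-a\lambda^2t^3/3)$. By Jensen's inequality,
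\[
\ln R_\bn\ge-(k-1)m+\binom k2\frac ba-\frac{k^3\lambda^2}3\ge-(k-1)m+\binom k2P-\frac43k^3\lambda^2 .
\]
This proves Eq.~\eqref{eq:goal}. \qed

\section{Concentration properties of the integration variable}

Both halves of Theorem~\ref{thm:optimal} depend on where the integral~\eqref{eq:integral} has its weight when it is tested on a product vector. From now on $c$ and $C$ denote positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The constant $c_0\le1/100$ is fixed in the proof of Lemma~\ref{lem:conc}.

Given unit vectors $v_1,\dots,v_k$ in the support of $\rho$, define a function $g$ and a probability density $p$ in the variable $s=\ln t$ by
\begin{align}\label{eq:p}
e^{-g(t)}=\frac1{\det(1+t\rho)}\prod_{j=1}^k\frac{\braket{v_j|\rho_t|v_j}}{\braket{v_j|\rho|v_j}},\qquad p(s)\propto t^{k-1}e^{-g(t)} .
\end{align}
If the $v_j$ are eigenvectors with occupation numbers $\bn$, then $g=g_\bn$. In that case we write $p_\bn$ for the density and $\E_\bn$ for its expectation.

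We also set $\beta_v(t)=\braket{v|\rho_t^2|v}/\braket{v|\rho_t|v}$. Since $\dif\rho_t/\dif t=-\rho_t^2$, this is the derivative of $-\ln\braket{v|\rho_t|v}$. It is a weighted average of the numbers $\lambda_i/(1+t\lambda_i)$ over those $i$ with $\braket{i|v}\ne0$. In particular, $|\beta_v-\beta_w|\le\Delta$ for any $v$ and $w$.

\begin{lemma}\label{lem:conc}
Suppose that $k\lambda\le c_0$. Then $p$ increases up to a point $s_*=\ln t_*$ and decreases after it, with $|s_*-\ln(k-1)|\le1/2$. Moreover:
\begin{enumerate}
\item[(i)] For $|x|\le1$, we have $p(s_*+x)\ge c\sqrt k\,e^{-Ckx^2}$ and $\Pr(|s-s_*|\ge|x|)\le Ce^{-ckx^2}$.
\item[(ii)] For integers $1\le N\le c_0/\lambda$, we have $[\E(t-t_*)^{2N}]^{1/2N}\le C\sqrt{N(k+N)}$.
\item[(iii)] If $\tilde g$, $\tilde s_*$ and $\tilde t_*$ come from another list of $k$ unit vectors in the support, then
\[
|s_*-\tilde s_*|\asymp|t_*-\tilde t_*|/k\asymp|g'(t_*)-\tilde g'(t_*)|\le k\Delta .
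\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating Eq.~\eqref{eq:p} gives
\[
g'=\tr\rho_t+\sum_j\beta_{v_j},\qquad
-g''=\tr\rho_t^2+\sum_j\Big(2\frac{\braket{v_j|\rho_t^3|v_j}}{\braket{v_j|\rho_t|v_j}}-\beta_{v_j}^2\Big).
\]
Using $\|\rho_t\|_\infty\le\lambda$ and the Cauchy--Schwarz inequality, we find
\begin{align}\label{eq:g}
\frac1{1+\lambda t}\le g'\le1+k\lambda,\qquad 0\le-g''\le2\lambda g' .
\end{align}
Put $U(t)=tg'(t)-(k-1)$, so that $(\ln p)'(s)=-U(e^s)$. For $t\le1/(4\lambda)$, Eq.~\eqref{eq:g} gives $2/5\le U'\le2$. For $t\ge1/(4\lambda)$ we have $t/(1+\lambda t)\ge2k$, and so $U(t)\ge t/[2(1+\lambda t)]$. As $U(0)<0$, the function $U$ has a unique zero $t_*$. By Eq.~\eqref{eq:g}, it lies between $(k-1)/(1+k\lambda)$ and $(k-1)/(1-k\lambda)$, so $k/3\le t_*\le2k$. This proves the opening claim, and also shows that
\begin{align}\label{eq:U}
\frac{U(t)}{t-t_*}\ge\frac{2}{5(1+\lambda t)}\qquad\text{for all }t\ne t_* .
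\end{align}

(i) Write $t=t_*e^x$. For $|x|\le1$ we have $t\le1/(4\lambda)$, and hence $|U|\asymp|t-t_*|\asymp k|x|$. For $|x|\ge1$, Eq.~\eqref{eq:U} gives $|U|\ge ck$. Thus $\ln[p(s_*)/p(s_*+x)]$ is at least $ck\min\{x^2,|x|\}$ for all $x$, and at most $Ckx^2$ for $|x|\le1$. Normalization forces $p(s_*)\asymp\sqrt k$. The density bound follows, and integration gives the tail bound.

(ii) Let $Y=t-t_*$ and $\varphi(t)=(1+\lambda t)Y^{2N-1}$. Integration by parts in $s$ gives $\E[U\varphi]=\E[t\varphi']$. The integrals converge and the boundary terms vanish, because $e^{-g}\le(1+\lambda t)^{-1/\lambda}$ and $k+2N+1<1/\lambda$. By Eq.~\eqref{eq:U} and $t\le2k+|Y|$,
\[
\tfrac25\E Y^{2N}\le\E\big[(2N-1)t(1+\lambda t)Y^{2N-2}+\lambda t|Y|^{2N-1}\big]\le CN\,\E\big[(k+|Y|+\lambda Y^2)Y^{2N-2}\big].
\]
With $M=(\E Y^{2N})^{1/2N}$, H\"older's inequality gives $M^2\le CN(k+M+\lambda M^2)$. This $C$ does not depend on $c_0\le1/100$, so we can fix $c_0$ such that $Cc_0\le1/2$. Then $M^2\le2CN(k+M)$, which implies (ii).

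(iii) We have $\tilde U(t_*)=t_*[\tilde g'(t_*)-g'(t_*)]$ and $\tilde U(\tilde t_*)=0$, and $2/5\le\tilde U'\le2$ between these two points. Since $t_*\asymp\tilde t_*\asymp k$, the two comparisons follow. The final inequality uses $|\beta_v-\beta_w|\le\Delta$.
\end{proof}

\section{Upper bounds for sums of Gaussian moments}

We discretize Eq.~\eqref{eq:integral} in two ways. Both sums are diagonal in the vectors $\ket\bn$, so it suffices to compare their eigenvalues with those of $\chi$.

\subsection{Proof of the upper bound in Eq.~\eqref{eq:many}: Gauss quadrature}

We prove a slightly stronger statement. If $k\lambda\le c_0$ and $N\ge1$ satisfies $L^2\le N\le c_0/\lambda$, then
\begin{align}\label{eq:gauss}
\delta_N\le\big[C(k+N)^3\Delta^2/N\big]^N .
\end{align}
For $N\le k/2$ this is the claimed bound. For $L\le1$, the right side is at most $e^{-N}$ whenever $C\le N\le c2^{S_\infty}$, with suitable constants.

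We use the following standard fact~\cite{gautschi}. A probability density on a bounded interval has an $N$-point quadrature rule $Q$, with positive weights and interior nodes, that is exact on polynomials of degree at most $2N-1$. It satisfies $Qf\le\E f$ whenever $f$ is smooth on the closed interval and $f^{(2N)}\ge0$.

Let $Q$ be this rule for the law of $u=t/(1+\lambda t)\in(0,1/\lambda)$ under $\E_{\bn_1}$. Equation~\eqref{eq:integral} can be written as $\chi=R_{\bn_1}\E_{\bn_1}\W((1+\lambda t)\rho_t)$, and we approximate it by
\[
X=R_{\bn_1}\,Q\big[\W((1+\lambda t)\rho_t)\big].
\]
This is a positive combination of $N$ operators $\W(\rho_{t_j})$. On $\ket\bn$, the ratio of the eigenvalues of $X$ and $\chi$ is $Qf/\E_{\bn_1}f$, where
\[
f(u)=\prod_i\Big(\frac{1+t\lambda}{1+t\lambda_i}\Big)^{n_i}=\prod_i\big[1-(\lambda-\lambda_i)u\big]^{-n_i}.
\]
Note that $f$ is nondecreasing and that $p_\bn=fp_{\bn_1}/\E_{\bn_1}f$. Differentiating the $k$ factors of $f$ gives
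\begin{align}\label{eq:deriv}
0\le\frac{f^{(2N)}(u)}{(2N)!}\le A\,\frac{f(u)}{(1-\lambda u)^{2N}},\qquad A\coloneqq\binom{k+2N-1}{2N}\Delta^{2N}\le\Big[\frac{e(k+N)\Delta}{N}\Big]^{2N}.
\end{align}

Let $t_0$ be the median of $t$ under $\E_{\bn_1}$, and let $u_0=t_0/(1+\lambda t_0)$. Let $f_0$ be the Taylor polynomial of $f$ of degree $2N-1$ at $u_0$. By Eq.~\eqref{eq:deriv} we have $f_0\le f$, and so
\[
\E_{\bn_1}f_0=Qf_0\le Qf\le\E_{\bn_1}f .
\]
Put $\bar u=\max\{u,u_0\}$. Then
\[
\frac{|u-u_0|}{1-\lambda\bar u}=\frac{|t-t_0|}{1+\lambda\min\{t,t_0\}}\le|t-t_0|,
\qquad
f(\bar u)\le f(u)+f(u_0)\le f(u)+2\E_{\bn_1}f,
\]
where the last step holds because $u_0$ is a median. Taylor's theorem gives $f-f_0\le Af(\bar u)(t-t_0)^{2N}$, and therefore
\begin{align}\label{eq:gausserr}
0\le1-\frac{Qf}{\E_{\bn_1}f}\le A\big[\E_\bn(t-t_0)^{2N}+2\E_{\bn_1}(t-t_0)^{2N}\big].
\end{align}

By Markov's inequality and Lemma~\ref{lem:conc}(ii), $t_0$ is within $C\sqrt{N(k+N)}$ of the point $t_*$ for $\bn_1$. By Lemma~\ref{lem:conc}(iii), the points $t_*$ for $\bn$ and $\bn_1$ differ by at most $Ck^2\Delta=C\sqrt k\,L\le C\sqrt{kN}$. A second use of Lemma~\ref{lem:conc}(ii) bounds both moments in Eq.~\eqref{eq:gausserr} by $[CN(k+N)]^N$. Together with the bound on $A$, this proves Eq.~\eqref{eq:gauss}. \qed

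\subsection{Proofs of Theorem~\ref{thm:all} and the upper bound in Eq.~\eqref{eq:few}: Trapezoidal rule}

For every $\rho$ and $k$, the function $\ln p_\bn(s)$ is strictly concave, because $\ln(1+\lambda_ie^s)$ is strictly convex. So $p_\bn$ has a unique mode even without the hypothesis of Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:trap}
Let $\rho$ and $k\ge2$ be arbitrary. Let $\ell\ge1$, $h=1/\max\{\ell,\sqrt{k\ell}\}$ and $t_j=e^{jh}$. Let $I$ be a bounded closed interval containing the modes of all the $p_\bn$. Then
\begin{align}
X=\frac h{(k-2)!}\sum_{j:\ \operatorname{dist}(jh,I)\le h}\frac{t_j^{k-1}}{\det(1+t_j\rho)}\,\W(\rho_{t_j})
\end{align}
has at most $|I|/h+3$ terms, and $\err(X)\le e^{-\ell}+\max_\bn\int_{\mathbb R\setminus I}p_\bn$.
\end{lemma}

\begin{proof}
On $\ket\bn$, the ratio of the eigenvalues of $X$ and $\chi$ is $h\sum_jp_\bn(jh)$, summed over the retained $j$. Since $p_\bn$ is monotone on each side of $I$, the omitted terms contribute at most $\int_{\mathbb R\setminus I}p_\bn$. It remains to estimate the sum over all $j\in\mathbb Z$.

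Let $\vartheta=h\ell=\min\{1,\sqrt{\ell/k}\}$. The function $p_\bn$ is analytic on the strip $|\operatorname{Im}s|\le\vartheta$ and decays exponentially along it. Using $|1+te^{\pm\mathrm i\vartheta}\lambda_i|\ge1+t\lambda_i\cos\vartheta$ and rescaling $t$, we get
\[
\int_{\mathbb R}\dif s\,|p_\bn(s\pm\mathrm i\vartheta)|\le(\cos\vartheta)^{1-k}\le e^{k\vartheta^2}\le e^\ell .
\]
Shifting the contour, the Fourier transform of $p_\bn$ at frequency $\omega$ has modulus at most $e^{\ell-\vartheta|\omega|}$. Poisson summation now gives
\[
\Big|h\sum_{j\in\mathbb Z}p_\bn(jh)-1\Big|\le2e^\ell\sum_{m\ge1}e^{-2\pi m\ell}\le e^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We have $(\ln p_\bn)'(s)=k-1-\sum_i(n_i+1)t\lambda_i/(1+t\lambda_i)$. The sum is at most $(k+1)t$, so the derivative is at least $1/2$ for $t\le1/6$. Since $\sum_i(n_i+1)\ge k+1$, the derivative is at most $-1$ for $t\ge k/\lambda_d$. The interval
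\[
I=[-\ln6-2\ell,\ \ln(k/\lambda_d)+\ell]
\]
therefore contains all modes. To its left we have $p_\bn(s)\le e^{-\ell}p_\bn(s+2\ell)$, and to its right $p_\bn(s)\le e^{-\ell}p_\bn(s-\ell)$. Each tail thus has mass at most $e^{-\ell}$. Lemma~\ref{lem:trap} gives error at most $3e^{-\ell}=\varepsilon$, with the stated number of terms.
\end{proof}

\begin{proof}[Proof of the upper bound in Eq.~\eqref{eq:few}]
Note that $L^2=k(k\Delta)^2\le k$, and let $1\le\ell\le L^2$. By Lemma~\ref{lem:conc}(iii), the modes lie in an interval of length at most $Ck\Delta$. Widen it by $\sqrt{\ell/k}\le1$ on each side to obtain $I$. By Lemma~\ref{lem:conc}(i) and Lemma~\ref{lem:trap}, the error is at most $Ce^{-c\ell}$. The number of terms is at most $CL\sqrt\ell+2\ell+3\le C'L\sqrt\ell$, for a universal $C'\ge1$.

Given $N\le L^2$, choose $\ell=N^2/(C'L)^2\le L^2$. If $\ell\ge1$, the construction has at most $N$ terms and proves the bound. If $\ell<1$, the bound follows from $\err(0)=1$ after increasing $C$.
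\end{proof}

\section{Lower bounds for sums of Gaussian moments}

This section proves the lower bounds in Theorem~\ref{thm:optimal}. We may assume $\Delta>0$. Suppose that $X=\sum_{j=1}^N\alpha_j\W(\sigma_j)$ has relative error $\delta<\infty$, and put
\[
\eta=L^2/N^2,\qquad B=\min\{N+1,\,1+\eta^{-1/2}\}.
\]
We first build a Hankel matrix from $\chi$, and use $X$ to find a vector on which its quadratic form is small. We then bound that form from below.

\subsection{Reduction to a Hankel matrix}

The rank of $\rho$ satisfies $d\ge1/\lambda>2N+1$. Hence $(\lambda_1-\lambda_{d-N})+(\lambda_{N+1}-\lambda_d)\ge\Delta$, and one of the two brackets is at least $\Delta/2$. If it is the first, take $\ket v=\ket1$ and a unit vector $\ket w$ in the span of $\ket{d-N},\dots,\ket d$. Otherwise take $\ket w=\ket d$ and a unit vector $\ket v$ in the span of $\ket1,\dots,\ket{N+1}$. In both cases the free vector ranges over a space of dimension $N+1$, so we can impose the $N$ conditions $\braket{v|\sigma_j|w}=0$. For every $t$ we then also have $\braket{v|\rho_t|w}=0$ and
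\begin{align}\label{eq:gap}
\frac{\Delta}{2(1+\lambda t)^2}\le\beta_v(t)-\beta_w(t)\le\Delta .
\end{align}

For $0\le m\le k$, let $\ket{V_m}=\ket v^{\otimes m}\otimes\ket w^{\otimes(k-m)}/\sqrt{m!(k-m)!}$. If $\sigma$ is Hermitian and $\braket{v|\sigma|w}=0$, only permutations that preserve the two blocks contribute to $\braket{V_m|\W(\sigma)|V_m}$. Thus
\begin{align}\label{eq:block}
\braket{V_m|\W(\sigma)|V_m}=\braket{v|\sigma|v}^m\braket{w|\sigma|w}^{k-m}.
\end{align}
Let $r=\lfloor k/(2N)\rfloor\asymp k/N$. For $0\le a,b\le N$ define
\[
H_{ab}=\braket{V_{(a+b)r}|\chi|V_{(a+b)r}},\qquad \tilde H_{ab}=\braket{V_{(a+b)r}|X|V_{(a+b)r}}.
\]
Then $|H_{ab}-\tilde H_{ab}|\le\delta H_{ab}$. By Eq.~\eqref{eq:block}, each term of $X$ contributes a matrix of rank at most one to $\tilde H$. So there is a nonzero $\xi\in\mathbb R^{N+1}$ with $\tilde H\xi=0$, and
\begin{align}\label{eq:F}
F\coloneqq\xi^TH\xi\le\delta\sum_{a,b}|\xi_a||\xi_b|H_{ab}.
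\end{align}

Equations~\eqref{eq:integral} and~\eqref{eq:block} give $H_{ab}=\int\dif s\,\mu(s)e^{(a+b)z(s)}$, where $t=e^s$ and
\[
\mu(s)=\frac{t^{k-1}\braket{w|\rho_t|w}^k}{(k-2)!\det(1+t\rho)},\qquad z(s)=r\ln\frac{\braket{v|\rho_t|v}}{\braket{w|\rho_t|w}} .
\]
The probability density $p_a=\mu e^{2az}/H_{aa}$ has the form~\eqref{eq:p}, with $2ar$ copies of $v$ and $k-2ar$ copies of $w$. Let $s_a$ be its mode, and let $z_a=z(s_a)$.

We have $z'(s)=-rt(\beta_v-\beta_w)$. By Eq.~\eqref{eq:gap}, $z$ is strictly decreasing, and $|z'|\asymp rk\Delta\asymp\sqrt{k\eta}$ on the interval $|s-\ln(k-1)|\le2$. The functions $g'$ belonging to $p_a$ and $p_b$ differ by $2(a-b)r(\beta_v-\beta_w)$. Lemma~\ref{lem:conc}(iii) and Eq.~\eqref{eq:gap} therefore give
\begin{align}\label{eq:sep}
|s_a-s_b|\asymp|a-b|\sqrt{\eta/k},\qquad|z_a-z_b|\asymp|a-b|\,\eta .
\end{align}
Let $\tilde p_a$ be the density of $z$ when $s$ has density $p_a$. Changing variables in Lemma~\ref{lem:conc}(i), we find universal constants $c_1,C_1>0$ such that
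\begin{align}\label{eq:dens}
\tilde p_a(z_a+x)\ge c\,\eta^{-1/2}e^{-C_1x^2/\eta}\qquad\text{for }|x|\le c_1\sqrt{k\eta}.
\end{align}

Next, note that $H_{ab}/\sqrt{H_{aa}H_{bb}}=\int\dif s\sqrt{p_ap_b}$. Split this integral at the midpoint of $s_a$ and $s_b$, which are at most $1$ apart. On each half, apply the Cauchy--Schwarz inequality and the tail bound of Lemma~\ref{lem:conc}(i). With Eq.~\eqref{eq:sep}, this bounds the integral by $Ce^{-c\eta(a-b)^2}$. The symmetric matrix $H_{ab}/\sqrt{H_{aa}H_{bb}}$ thus has row sums, and hence norm, at most $CB$. Setting $y_a=|\xi_a|\sqrt{H_{aa}}$, we conclude from Eq.~\eqref{eq:F} that
\begin{align}\label{eq:Fupper}
F\le CB\,\delta\,\|y\|_2^2 .
\end{align}

\subsection{Lower bound on the quadratic form}

Let $G(z)=\sum_b\xi_be^{bz}$ and $G_a(z)=e^{-az}G(z)$. Then $F=\int\dif s\,\mu(s)G(z(s))^2$. For an interval $J$, let $F(J)$ be the part of this integral with $z(s)\in J$. For every $a$,
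\begin{align}\label{eq:FJ}
F(J)=H_{aa}\int_J\dif z\,\tilde p_a(z)\,G_a(z)^2 .
\end{align}

We recover $\xi_a$ from $G_a$ by finite differences. Fix
\[
c_2=\min\Big\{1,\frac{c_1}2,\frac1{4C_1}\Big\},\qquad\theta=c_2\max\{\eta,\sqrt{\eta/N}\},\qquad q=e^{-\theta},
\]
and let $T$ be the shift $(Tf)(z)=f(z+\theta)$. The operator $1-q^mT$ annihilates $e^{mz}$, and $1-q^mT^{-1}$ annihilates $e^{-mz}$. Hence, for every $z$,
\begin{align}\label{eq:extract}
\xi_a=\prod_{m=1}^{N-a}\frac{1-q^mT}{1-q^m}\prod_{m=1}^{a}\frac{1-q^mT^{-1}}{1-q^m}\,G_a(z)\eqqcolon\sum_{|i|\le N}\gamma_{a,i}\,G_a(z+i\theta).
\end{align}

Let $J_{a,i}=z_a+i\theta+[0,c_2\sqrt\eta]$. We have $N\theta=c_2\sqrt\eta\max\{L,\sqrt N\}\le c_2\sqrt{k\eta}$. So for $|i|\le N$, Eq.~\eqref{eq:dens} applies throughout $J_{a,i}$ and gives $\tilde p_a\ge c\eta^{-1/2}e^{-2C_1i^2\theta^2/\eta}$ there. Take the root mean square of Eq.~\eqref{eq:extract} over $z\in J_{a,0}$. The triangle inequality and Eq.~\eqref{eq:FJ} give
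\[
y_a\le C\sum_{|i|\le N}|\gamma_{a,i}|\,e^{C_1i^2\theta^2/\eta}\sqrt{F(J_{a,i})}.
\]
For fixed $i$, Eq.~\eqref{eq:sep} shows that no point lies in more than $CB$ of the intervals $J_{a,i}$. Hence $\sum_aF(J_{a,i})\le CBF$, and the triangle inequality in $\ell^2$ yields
\begin{align}\label{eq:ylower}
\|y\|_2\le C\sqrt{BF}\sum_{|i|\le N}\max_a|\gamma_{a,i}|\,e^{C_1i^2\theta^2/\eta}.
\end{align}

To bound the last sum, expand the numerators in Eq.~\eqref{eq:extract}. Each term is indexed by two subsets $S,S'\subseteq\{1,\dots,N\}$ and equals $\pm q^{\Sigma}T^i$, where $i=|S|-|S'|$ and $\Sigma=\sum_{m\in S}m+\sum_{m\in S'}m$. Since $i^2\le|S|^2+|S'|^2\le2\Sigma$, the sum in Eq.~\eqref{eq:ylower} is at most $K_1K_2$, where
\[
K_1=\max_a\prod_{m=1}^{a}\frac1{1-q^m}\prod_{m=1}^{N-a}\frac1{1-q^m},\qquad
K_2=\prod_{m=1}^N\big(1+q^me^{2C_1m\theta^2/\eta}\big)^2 .
\]
As $y\ne0$, Eqs.~\eqref{eq:Fupper} and~\eqref{eq:ylower} combine to give
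\begin{align}\label{eq:master}
\delta\ge c\,(BK_1K_2)^{-2}.
\end{align}

\subsection{Proof of Theorem~\ref{thm:optimal}: Evaluation in the two regimes}

Suppose first that $N\ge L^2$. Then $\theta=c_2\sqrt{\eta/N}$, so $2C_1m\theta^2/\eta\le1$ for $m\le N$, and $K_2\le(1+e)^{2N}$. Also $N\theta=c_2L/\sqrt N\le1$, so $1-q^m\ge m\theta/2$ for $m\le N$. This gives
\[
K_1\le\max_a\frac{(2/\theta)^N}{a!\,(N-a)!}\le\frac{(4/\theta)^N}{N!}\le\Big(\frac{4e\sqrt N}{c_2L}\Big)^N .
\]
With $B\le2^N$, Eq.~\eqref{eq:master} gives $\delta\ge(cL^2/N)^N$.

Now suppose that $N\le L^2$. Then $\theta=c_2\eta$, so $q^me^{2C_1m\theta^2/\eta}\le e^{-m\theta/2}$. It follows that
\[
\ln K_2\le2\sum_{m\ge1}e^{-m\theta/2}\le\frac4\theta,\qquad
\ln K_1\le-2\sum_{m\ge1}\ln(1-q^m)=2\sum_{j\ge1}\frac1{j(e^{j\theta}-1)}\le\frac{\pi^2}{3\theta}.
\]
With $B\le2e^{1/\eta}$, Eq.~\eqref{eq:master} gives $\delta\ge ce^{-C/\eta}=ce^{-CN^2/L^2}$. Together with the upper bounds of the previous section, this proves Theorem~\ref{thm:optimal}. \qed

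\medskip
The condition $N\le k/2$ cannot be removed from the lower bound. If $\rho$ has just two distinct nonzero eigenvalues, then up to a positive scalar $\W(\rho_t)$ is a polynomial of degree $k$ in the ratio of the two nonzero eigenvalues of $\rho_t$. Gauss quadrature in that ratio reproduces $\chi$ exactly with $\lfloor k/2\rfloor+1$ terms.

\end{document}
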